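# Sharp Oracle Complexity of Proximal Particle Algorithms for Strongly Log-Concave Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many proximal evaluations are needed to locate the maximum marginal likelihood estimator to within distance $\varepsilon$, when the joint potential is the sum of a smooth strongly convex term and a Lipschitz convex term. The latent dimension $d_x$ and the regularity constants are fixed, and the worst case is taken over all parameter dimensions. With $N$ evaluations per iteration, the optimal number of iterations of a randomised algorithm is $\Theta(\varepsilon^{-1}+\varepsilon^{-3/2}/N)$ for $d_x=1$ and $\Theta(\varepsilon^{-1}+\varepsilon^{-2}/N)$ for $d_x\ge2$. For deterministic algorithms it is $\Theta(\varepsilon^{-1}+\varepsilon^{-1-d_x}/N)$. The lower bounds use a parameter dimension of order $\varepsilon^{-3}\log(N/\varepsilon)$ and allow the proximal map to act jointly on parameters and latent variables. On this class, the roughly $\varepsilon^{-2}$ iterations required by the existing analysis of proximal interacting particle Langevin algorithms can therefore be reduced to $\varepsilon^{-1}$ by other methods, and no method does better.

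## 1 Introduction

A latent variable model assigns a joint density $p_\theta(x,y)\propto e^{-U(\theta,x)}$ to observed data $y$ and unobserved variables $x\in\mathbb R^{d_x}$. Maximum marginal likelihood estimation (MMLE) asks for

$$\bar\theta_\star=\operatorname*{arg\,min}_{\theta\in\mathbb R^{d_\theta}}K(\theta),\qquad K(\theta)=-\log\int e^{-U(\theta,x)}\,\mathrm dx .$$

The traditional tool is the expectation-maximisation (EM) algorithm (Dempster et al., 1977). More recent methods move $\theta$ together with $N$ particles in the latent space (Kuntz et al., 2023). Their errors have been bounded for smooth potentials (Akyildiz et al., 2025; Caprio et al., 2025; Sharrock and Akyildiz, 2026).

Cordero Encinar, Crucinio and Akyildiz (2025), henceforth CCA, extended this approach to $U=g_1+g_2$ with $g_2$ convex but not differentiable. In their algorithms MYIPLA, MYPGD and PIPGLA, every particle evaluates the proximal map of $g_2$ jointly in $(\theta,x)$ at every iteration. For accuracy $\varepsilon$, their Table 1 lists about $\varepsilon^{-2}$ particles for each method. It lists about $\varepsilon^{-2}$ iterations for the first two and logarithmically many for PIPGLA.

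A logarithmic count is not implausible. Without latent variables, the proximal gradient method achieves it, because the proximal map removes the whole cost of non-smoothness. We ask how much of this benefit survives when some coordinates are integrated out.

**Contribution.** We work with $g_1$ smooth and strongly convex and $g_2$ convex and Lipschitz. We fix $d_x$ and the regularity constants, and seek guarantees that are uniform in $d_\theta$.

- We prove lower bounds for all algorithms based on proximal evaluations (Theorem 4.1). A single latent coordinate forces order $\varepsilon^{-1}$ iterations and $\varepsilon^{-3/2}$ evaluations. Two coordinates force $\varepsilon^{-2}$ evaluations. Deterministic algorithms need $\varepsilon^{-1-d_x}$.
- We give algorithms that match these bounds for every $N$, with no logarithmic loss (Theorem 4.2).
- We deduce that the logarithmic entry in CCA's table cannot hold uniformly in $d_\theta$, for PIPGLA or for any other method using the same oracle (Section 4.5).

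Section 2 describes the oracle and earlier lower bounds, Section 3 the algorithms, and Section 4 the results. The appendices contain the full proofs.

**Notation.** Norms are Euclidean, $t_+=\max\{t,0\}$ and $[k]=\{1,\dots,k\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

## 2 Background

### 2.1 Proximal Methods

For $v=(\theta,x)$ and $\lambda>0$, the Moreau–Yosida approximation of $g_2$ is

$$g_2^\lambda(v)=\min_w\{g_2(w)+\|w-v\|^2/(2\lambda)\},$$

and the minimiser is $\operatorname{prox}^\lambda_{g_2}(v)$. We use the following standard facts (see Durmus et al., 2018). If $g_2$ is convex and $G$-Lipschitz, then $g_2^\lambda$ is convex, $G$-Lipschitz and $\lambda^{-1}$-smooth, and

$$\nabla g_2^\lambda(v)=\frac{v-\operatorname{prox}_{g_2}^\lambda(v)}{\lambda},\qquad 0\le g_2-g_2^\lambda\le\frac{\lambda G^2}{2}.\tag{1}$$

Write $U^\lambda=g_1+g_2^\lambda$ and $U^0=U$. Let $K_\lambda=-\log\int e^{-U^\lambda(\cdot,x)}\mathrm dx$, and let $\pi^\lambda_\theta\propto e^{-U^\lambda(\theta,\cdot)}$ be the corresponding posterior.

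### 2.2 Oracle Models

**Definition 1 (Queries).** A *proximal query* $(v,\lambda)$ returns $g_1(v)$, $\nabla g_1(v)$, $g_2^\lambda(v)$ and $\operatorname{prox}^\lambda_{g_2}(v)$. A *minimisation query* is a proper, lower semi-continuous, strongly convex function $r$ of $(\theta,x)$. It returns the minimiser $w$ of $r+g_2$, the value $g_2(w)$ and the subdifferential $\partial g_2(w)$.

Our algorithms use proximal queries. Our lower bounds disclose $g_1$ in advance and allow minimisation queries, which are then more powerful. Suitable choices of $r$ give subgradients, the proximal map of $U$, and proximal maps in any metric or in $x$ alone. The single query $r=g_1$ returns the joint minimiser of $U$.

**Definition 2 (Algorithms).** An $(n,N)$-algorithm runs for $n$ rounds, makes at most $N$ queries in each, and outputs $\hat\theta$. Its queries and output depend measurably on answers from earlier rounds and, if it is randomised, on a random seed. It is *$\varepsilon$-accurate* on a class if $\mathbb P(\|\hat\theta-\bar\theta_\star\|\le\varepsilon)\ge1/2$ for every model in the class.

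When $g_1$ is known, $n$ iterations of any of CCA's methods with $N$ particles form an $(n,N)$-algorithm. This remains true with momentum, averaging or adaptive tuning.

### 2.3 Lower Bounds for Related Problems

The closest earlier work concerns averages of $m$ Lipschitz convex functions, accessed through the proximal map of one component at a time. For strongly convex problems and objective accuracy $\varepsilon^2$, Woodworth and Srebro (2016) proved lower bounds of order $m/\varepsilon$ for deterministic methods and $\min\{\sqrt m/\varepsilon,\varepsilon^{-2}\}$ for randomised ones. Woodworth et al. (2018) treated parallel queries.

We take several devices from this literature:

- the splitting of a chain into odd and even links (Arjevani and Shamir, 2015);
- randomly oriented chains with flat regions, and a phased adversary for deterministic methods (Woodworth and Srebro, 2016);
- a radial term that handles distant queries (Diakonikolas and Guzmán, 2020).

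Those bounds do not transfer directly to MMLE. Their components are unrelated functions on an arbitrary index set. Here the index $x$ may lie on a line, the dependence on it must be jointly convex, and a proximal query can move $x$ and so combine components.

Ge et al. (2020) proved a lower bound of $\varepsilon^{-2+o(1)}$ for normalising constants, which requires a high-dimensional integral. Chewi et al. (2023) proved lower bounds for sampling with local oracles. Recent progress on Moreau–Yosida Langevin methods (Xin and Zhang, 2026) concerns upper bounds for sampling. We know of no published lower bound for MMLE with a proximal oracle.

## 3 Accelerated Proximal Methods for MMLE

Our methods start at the origin and proceed in stages, with $\lambda$ decreasing geometrically as in Allen-Zhu and Hazan (2016). Each stage maps a point $\theta_0$ of a fixed ball $\mathcal B\ni\bar\theta_\star$ to another point of $\mathcal B$.

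### 3.1 Accelerated Sampling Method

A stage takes $O(\lambda^{-1/2})$ accelerated stochastic gradient steps on $K_\lambda$. Each step averages $\nabla_\theta U^\lambda$ over $\lceil\lambda^{-1/2}\rceil$ particles, drawn from $\pi_\theta^\lambda$ by rejection. This adapts the smoothed mini-batch method of Woodworth et al. (2018).

### 3.2 Quadrature EM

A stage performs one EM step on a grid of $O(\lambda^{-d_x/2})$ particles $x_i$ with quadrature weights $\omega_i$. The E-step computes probabilities $w_i\propto\omega_ie^{-U^\lambda(\theta_0,x_i)}$. The M-step halves the optimality gap, over $\mathcal B$, of

$$\hat Q(\theta)=\sum_iw_iU^\lambda(\theta,x_i).\tag{2}$$

The *deterministic* version does this with accelerated full gradients. The *randomised* version, which we use for $d_x=1$, applies an accelerated variance-reduced method to $O(\lambda^{-1/4})$ particles at a time.

## 4 Nonasymptotic Analysis

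### 4.1 Assumptions

Let $U=g_1+g_2$ on $\mathbb R^{d_\theta}\times\mathbb R^{d_x}$, with $d_x\ge1$, and let $L,G\ge1$.

**A1.** $g_1$ is $1$-strongly convex, $L$-smooth and minimised at the origin.

**A2.** $g_2$ is convex, bounded below and $G$-Lipschitz.

After translation and rescaling, these are the conditions on the model in CCA's theorem for PIPGLA. Their theorems for MYIPLA and MYPGD add a second-order condition at $\bar\theta_\star$, which we neither assume nor verify for our hard models. By the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave, $K$ and $K_\lambda$ are $1$-strongly convex.

### 4.2 The Proof Strategy

Locating $\bar\theta_\star$ to within $\varepsilon$ requires resolving $K$ at scale $\varepsilon^2$. Convexity in $x$ makes quadrature of mesh $h$ accurate to order $h^2$. The model is therefore no harder than a finite sum with $m\asymp\varepsilon^{-d_x}$ terms. Inserting this $m$ in the rates of Section 2.3 gives our exponents.

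The main task is to show that a jointly convex function can hide this many components. We attach the components to tangent planes of a paraboloid in $x$, at sites a distance $h$ apart. To prevent a query from combining them, we add a convex barrier, which no component may exceed by more than order $h^2$.

Lipschitz continuity alone bounds the components by order $\varepsilon$ on the relevant ball, which would permit only $h\asymp\sqrt\varepsilon$. We construct a barrier that dominates every component up to $O(\varepsilon^2)$ on the whole space, yet discloses no new direction to the algorithm. It rests on a telescoping identity: along a chain with fixed endpoints, the total descent and the total ascent differ by a constant. The components charge for descents and the barrier charges for ascents.

### 4.3 Lower Bounds

**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $N,d_x,G\ge1$, $0<\varepsilon\le c_0$ and*

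$$d_\theta\ge C_0(G/\varepsilon)^3\log(NG/\varepsilon).\tag{3}$$

*Suppose that an $(n,N)$-algorithm with minimisation queries is $\varepsilon$-accurate for all models with $g_1=\|\cdot\|^2/2$ and $g_2$ satisfying A2. Then*

$$n\ge c_0\,\frac G\varepsilon\Big(1+\frac{\varepsilon^{-\min\{d_x,2\}/2}}{N}\Big).$$

*If the algorithm is deterministic, then, with $c_0$ and $C_0$ now depending on $d_x$,*

$$n\ge c_0\,\frac G\varepsilon\Big(1+\frac{\varepsilon^{-d_x}}{N}\Big).$$

The proof is in Appendix A. The hard potentials have $g_2\ge0$, so they arise from actual latent variable models. Take $x\sim\mathcal N(0,I)$ and observe a success in a Bernoulli trial with success probability $e^{-\|\theta\|^2/2-g_2(\theta,x)}$.

### 4.4 Upper Bounds

**Theorem 4.2.** *Let A1 and A2 hold, and let $N\ge1$ and $0<\varepsilon<1$. With at most $N$ proximal queries per round, the methods of Section 3 achieve $\mathbb E\|\hat\theta-\bar\theta_\star\|^2\le\varepsilon^2$ in an expected number of rounds at most*

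$$C\big(\varepsilon^{-1}+\varepsilon^{-\beta}/N\big),$$

*where $C$ depends only on $L$, $G$ and $d_x$. Here $\beta=2$ for the sampling method, $\beta=1+d_x$ for deterministic quadrature EM, and $\beta=3/2$ for randomised quadrature EM with $d_x=1$.*

The proof is in Appendix B. Run a randomised method at accuracy $\varepsilon/2$ and stop it after four times the bound on its expected number of rounds. By Markov's inequality it is then $\varepsilon$-accurate, so the two theorems match.

**Corollary 4.3.** *Fix $L,G,d_x\ge1$. Consider the least $n$ such that, for every $d_\theta$, some $(n,N)$-algorithm with proximal queries is $\varepsilon$-accurate under A1 and A2. As $\varepsilon\to0$, uniformly in $N$, this number is $\Theta(\varepsilon^{-1}+\varepsilon^{-\beta}/N)$. The exponent is $\beta=\min\{1+d_x/2,2\}$ for randomised algorithms and $\beta=1+d_x$ for deterministic ones.*

### 4.5 Algorithm Comparison

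The table gives orders of magnitude for fixed $L$, $G$ and $d_x$. The first three rows are the counts reported by CCA. The last three give the smallest order of $N$ at which the optimal number of iterations is attained.

| Method | Queries per iteration | Iterations | Total queries |
|---|---|---|---|
| MYIPLA, reported | $d_\theta\varepsilon^{-2}$ | $\varepsilon^{-2-o(1)}$ | $d_\theta\varepsilon^{-4-o(1)}$ |
| MYPGD, reported | $\varepsilon^{-2}$ | $\varepsilon^{-2-o(1)}$ | $\varepsilon^{-4-o(1)}$ |
| PIPGLA, reported | $d_\theta\varepsilon^{-2}$ | $\log(1/\varepsilon)$ | $d_\theta\varepsilon^{-2}\log(1/\varepsilon)$ |
| Optimal randomised, $d_x=1$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-3/2}$ |
| Optimal randomised, $d_x\ge2$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ |
| Optimal deterministic | $\varepsilon^{-d_x}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1-d_x}$ |

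Condition (3) holds for small $\varepsilon$ when $d_\theta=\lceil\varepsilon^{-4}\rceil$ and $N=O(d_\theta\varepsilon^{-2})$. No algorithm therefore attains the third row uniformly over the class. This contradicts the table entry only. CCA's Theorem 4.2, with both the step size and $\lambda$ equal to a multiple of $\varepsilon^2$, gives order $\varepsilon^{-2}\log(1/\varepsilon)$ iterations.

## 5 Conclusion

Under A1 and A2, the joint proximal map makes it cheap to minimise $U$. Integrating out one coordinate raises the worst-case cost to $\varepsilon^{-1}$ iterations and $\varepsilon^{-3/2}$ evaluations, and a second coordinate brings the full Monte Carlo cost $\varepsilon^{-2}$.

The results are sharp in $\varepsilon$ and $N$ only. The constants in Theorem 4.2 grow rapidly with $L$, $G$ and $d_x$, and we make no claim about practical performance. The lower bounds need many parameters, so they do not determine the complexity for fixed $d_\theta$.

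## A Theoretical Analysis of the Lower Bounds

### A.1 The Hard Models

**Scales.** Fix $s\in[d_x]$ and set

$$\kappa=e^{-1/9}(72\pi s)^{-s/2},\quad \delta=\frac{2304\,\varepsilon^2}{\kappa},\quad \tau=\frac{\kappa}{576\,\varepsilon},\quad T=G\tau,\quad \Lambda=\frac G3 .$$

Take $\varepsilon$ small enough that $\tau\ge8$. Choose an even integer $J\in[2,\tau]$ and an integer $m\in[1,T^2]$, and put

$$h=\frac1{3J\sqrt s},\quad k=\Big\lfloor\frac T{\sqrt m}\Big\rfloor,\quad a=\frac{\delta\sqrt k}{\Lambda},\quad \eta=\frac a{8k},\quad \rho=a\sqrt{mk}.$$

Then $\rho=12\varepsilon k\sqrt m/T$ and $h^2/16\ge\delta/(\kappa s)$. Since $\kappa s\le1$,

$$6\varepsilon\le\rho\le12\varepsilon,\qquad \rho^2\le\frac{\kappa\delta}{16},\qquad \delta\le\frac{h^2}{16},\qquad \frac{\rho^2}{\eta^2}=64mk^3\le64T^3.\tag{4}$$

**Sites.** Let $\Gamma=\{0,h,\dots,(J-1)h\}^s$, placed in the first $s$ coordinates of $\mathbb R^{d_x}$. We call its elements *sites*. Define

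$$\ell_b(x)=\langle b,x\rangle-\tfrac12\|b\|^2,\qquad q(x)=\max_{b,b'\in\Gamma}\ell_{(b+b')/2}(x).$$

The function $q$ is convex, $\frac13$-Lipschitz and at least $\ell_0=0$. For distinct sites $b,b'$,

$$(q-\ell_b)+(q-\ell_{b'})\ge2\ell_{(b+b')/2}-\ell_b-\ell_{b'}=\tfrac14\|b-b'\|^2\ge\tfrac14h^2.\tag{5}$$

**Chains.** Take orthonormal vectors $v_{i,j}\in\mathbb R^{d_\theta}$ for $i\in[m]$ and $j\in[k]$. Write $z_{i,j}=\langle v_{i,j},\theta\rangle$, with the fixed endpoints $z_{i,0}=a$ and $z_{i,k+1}=0$. *Link* $j\in[k]$ of *chain* $i$ is the function

$$t_{i,j}(\theta)=\frac\Lambda{\sqrt k}\,(z_{i,j-1}-z_{i,j}-2\eta)_+ .$$

Assign to each site $b$ a chain $i(b)$ and a set $S_b\subseteq[k]$ of its links. We require that *every link of every chain is assigned to at least $|\Gamma|/(2m)$ sites*. The component at $b$ is

$$f_b=\sum_{j\in S_b}t_{i(b),j}.$$

**Barrier and potential.** Let

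$$M_i=\frac\Lambda{\sqrt k}\sum_{j=1}^{k+1}\big((z_{i,j}-\eta)_+-z_{i,j-1}-\eta\big)_+,\qquad M=\max\Big\{\max_iM_i,\ 2\Lambda(\|\theta\|-\rho)\Big\}.$$

Finally, define

$$\Phi=q(x)+M(\theta),\qquad \Phi_b=\ell_b(x)+f_b(\theta),\qquad g_2=\max\Big\{\Phi,\ \max_{b\in\Gamma}\Phi_b\Big\}.$$

In $f_b$ and in $M_i$, each coordinate $z_{i,j}$ enters at most one non-decreasing term and one non-increasing term. Each partial derivative is therefore at most $\Lambda/\sqrt k$ in absolute value, so these functions are $\Lambda$-Lipschitz. Hence $g_2$ is convex, non-negative and Lipschitz with constant $2\Lambda+\frac13\le G$. It satisfies A2.

### A.2 A Query Involves One Site

**Lemma A.1 (Barrier).** *For every site $b$, we have $f_b\le M+3\delta/2$ on $\mathbb R^{d_\theta}$.*

*Proof.* Drop the index $i=i(b)$ from $z$. Since $\sum_{j=1}^{k+1}(z_{j-1}-z_j)=a$,

$$\sum_{j=1}^{k+1}(z_{j-1}-z_j)_+=a+\sum_{j=1}^{k+1}(z_j-z_{j-1})_+\le a+2\eta(k+1)+\frac{\sqrt k}{\Lambda}M_i .$$

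The left side is at least $\sqrt kf_b/\Lambda$. Conclude using $2\eta(k+1)\le a/2$ and $\Lambda a/\sqrt k=\delta$. ∎

**Lemma A.2 (Isolation).** *Let $r$ be a query and $u=\arg\min(r+\Phi)$. Let $b$ be a site that minimises $q-\ell_b$ at $u$, and let $w=\arg\min(r+\max\{\Phi,\Phi_b\})$. Then $g_2=\max\{\Phi,\Phi_b\}$ near $w$, and $w$ minimises $r+g_2$.*

*Proof.* Call a site $b'$ active at a point if $\Phi_{b'}\ge\Phi$ there. By Lemma A.1 and (4), this forces $q-\ell_{b'}\le3\delta/2<h^2/8$. By (5), an active site is then the unique site minimising $q-\ell_{b'}$ at that point.

If $b$ is active at $w$, no other site is. Otherwise $w$ is a local, hence global, minimiser of $r+\Phi$. Then $w=u$, and the choice of $b$ again shows that no other site is active.

In both cases continuity gives $g_2=\max\{\Phi,\Phi_b\}$ near $w$. So $w$ is a local, hence global, minimiser of the convex function $r+g_2$. ∎

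### A.3 Answering Queries from Partial Information

A *progress vector* is an element $p\in\{0,\dots,k\}^m$. We call $v_{i,j}$ *revealed* if $j\le p_i$ and *hidden* otherwise. A point is *$p$-quiet* if its parameter component satisfies

$$\|\theta\|>3\rho\qquad\text{or}\qquad |z_{i,j}|<\eta\ \text{ for every hidden }v_{i,j}.$$

The $p$-quiet points form an open set.

Define $\Phi^p$ like $\Phi$, but with the hidden coordinates set to zero in each $M_i$. The radial term is unchanged. Define $\Phi_b^p$ like $\Phi_b$, but keeping only the links $j\le p_{i(b)}$. These functions depend only on the revealed vectors and on the assignment of the corresponding links.

We construct a *simulated answer* to a query $r$ as follows.

1. Compute $u=\arg\min(r+\Phi^p)$. Select a site $b$ minimising $q-\ell_b$ at $u$, breaking ties by a fixed rule.
2. Take a progress vector $p'$ with $p'_{i(b)}+1\notin S_b$, and let $\Psi=\max\{\Phi^{p'},\Phi_b^{p'}\}$.
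3. Compute $w=\arg\min(r+\Psi)$ and return $(w,\Psi(w),\partial\Psi(w))$.

**Lemma A.3.** *If $u$ is $p$-quiet and $w$ is $p'$-quiet, the simulated answer is the true answer.*

*Proof.* We claim that $\Phi^p=\Phi$ at $p$-quiet points and that $\Psi=\max\{\Phi,\Phi_b\}$ at $p'$-quiet points.

Suppose first that all hidden coordinates lie in $(-\eta,\eta)$. Term $p_i+1$ of $M_i$ then equals $(-z_{i,p_i}-\eta)_+$, and all later terms vanish. Setting the hidden coordinates to zero therefore leaves $M_i$ unchanged, and the same holds for $p'$. At a $p'$-quiet point of this kind, the links $j\ge p'_i+2$ also vanish. Link $p'_{i(b)}+1$ does not occur in $f_b$, so $\Phi_b^{p'}=\Phi_b$.

Suppose instead that $\|\theta\|>3\rho$. The functions $M_i$, $f_b$ and their truncations are $\Lambda$-Lipschitz and at most $\delta\le\Lambda\rho$ at the origin. They are therefore smaller than $2\Lambda(\|\theta\|-\rho)$. All the functions in the claim then equal $q+2\Lambda(\|\theta\|-\rho)$.

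This proves the claim. Since the quiet sets are open and the functions are convex, $u$ and $w$ are the points of Lemma A.2. That lemma gives the result. ∎

### A.4 Location of the Estimator

**Lemma A.4.** *If $\sum_ip_i\le mk/4$ and $\hat\theta$ is $p$-quiet, then $\|\hat\theta-\bar\theta_\star\|>\varepsilon$.*

*Proof.* Let $\nu$ be the probability measure proportional to $e^{-\|x\|^2/2-q(x)}$. After subtracting a constant,

$$K(\theta)=\tfrac12\|\theta\|^2+V(\theta),\qquad V(\theta)=-\log\int e^{-(g_2(\theta,x)-q(x))}\,\nu(\mathrm dx)\ge0 .$$

At $\theta^\circ=a\sum_{i,j}v_{i,j}$, which has norm $\rho$, both $M$ and every $f_b$ vanish. Hence $V(\theta^\circ)=0$, and optimality gives

$$\|\bar\theta_\star\|\le\rho,\qquad V(\bar\theta_\star)\le\rho^2/2.\tag{6}$$

Consider the disjoint cells $I_b=\{x:|x_l-b_l|\le h/4\text{ for }l\le s\}$. Write $x'$ for the first $s$ coordinates of $x$. Then $\ell_b(x)=\frac12\|x'\|^2-\frac12\|x'-b\|^2$, and all midpoints of sites lie in $(h/2)\mathbb Z^s$. It follows that $q=\ell_b$ on $I_b$, and so $g_2-q\ge f_b$ there.

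Since $0\le q\le\|x'\|^2/2$, the density of $x'$ under $\nu$ is at least $(2\pi)^{-s/2}e^{-\|x'\|^2}$. On $I_b$ we have $\|x'\|\le1/3$, so

$$\nu(I_b)\ge(2\pi)^{-s/2}e^{-1/9}(h/2)^s=\kappa/|\Gamma|.$$

Call chain $i$ *low* if $z_{i,j}(\bar\theta_\star)<a/2$ for some $j\in[k]$, and let $m_0$ be the number of low chains. For a low chain, telescoping gives

$$\sum_jt_{i,j}(\bar\theta_\star)\ge\frac\Lambda{\sqrt k}\Big(\frac a2-2\eta k\Big)=\frac\delta4 .$$

Choose numbers $t'_{i,j}\in[0,t_{i,j}(\bar\theta_\star)]$ that sum to $\delta/4$ on each low chain and vanish on the other chains. Put $y_b=\sum_{j\in S_b}t'_{i(b),j}$. Then $y_b\le\min\{f_b(\bar\theta_\star),1\}$. The requirement on the assignment gives $\sum_by_b\ge|\Gamma|m_0\delta/(8m)$.

Using $-\log t\ge1-t$, and $1-e^{-y}\ge y/2$ on $[0,1]$, we obtain

$$V(\bar\theta_\star)\ge\sum_b\nu(I_b)(1-e^{-y_b})\ge\frac{\kappa\delta m_0}{16m}.$$

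By (4) and (6), $m_0\le m/2$. At least $mk/2$ coordinates of $\bar\theta_\star$ are therefore at least $a/2$, and at least $mk/4$ of these are hidden.

If $\|\hat\theta\|\le3\rho$, the same coordinates of $\hat\theta$ are smaller than $\eta\le a/8$. Hence

$$\|\hat\theta-\bar\theta_\star\|\ge\frac{3a}8\cdot\frac{\sqrt{mk}}2=\frac{3\rho}{16}>\varepsilon .$$

If $\|\hat\theta\|>3\rho$, the distance exceeds $2\rho$ by (6). ∎

### A.5 Proof of Theorem 4.1

A uniform unit vector $v$ in a $D$-dimensional subspace satisfies $\mathbb P(|\langle v,\theta\rangle|\ge\eta)\le2\exp(-D\eta^2/(2\|\theta\|^2))$ (Ball, 1997, Lemma 2.2). For $D\ge d_\theta-mk$ and $\|\theta\|\le3\rho$, (4) bounds this probability by

$$\zeta=2\exp\Big(-\frac{d_\theta-T^2}{1152\,T^3}\Big).\tag{7}$$

By *test points* we mean the points $u$ and $w$ of all simulated answers, together with the final output.

**Randomised algorithms.** Take $s=\min\{d_x,2\}$ and $m=|\Gamma|/2\le T^2$. Give each chain two sites, one carrying its odd links and one its even links. Draw the orthonormal family $(v_{i,j})$ uniformly at random, independently of the algorithm's seed. Suppose that

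$$n\min\{N,m\}\le mk/4.\tag{8}$$

Run the algorithm with simulated answers, starting from $p=0$. For each query in a round, perform step 1 with the value of $p$ at the start of that round. If $p_{i(b)}+1\notin S_b$, take $p'=p$. Otherwise obtain $p'$ by increasing coordinate $i(b)$ by one. This meets the condition in step 2, because $S_b$ contains no two consecutive integers. At the end of the round, replace $p$ by the coordinatewise maximum of the vectors $p'$ used.

A round increases $\sum_ip_i$ by at most $\min\{N,m\}$. By (8), the final vector satisfies $\sum_ip_i\le mk/4$.

Each vector to be revealed is selected using only the seed and previously revealed vectors. Conditionally on this information, each hidden vector is therefore uniform on the unit sphere orthogonal to the revealed ones. Each test point is a function of the seed and of the vectors revealed under its own progress vector: $p$ for $u$, $p'$ for $w$, and the final vector for the output.

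By (7), the probability that some test point is not quiet is at most $(2nN+1)mk\,\zeta$. We have $n\le mk\le T^2$ and $T\le G/\varepsilon$. Condition (3), with $C_0$ large enough, makes this probability at most $1/4$.

When all test points are quiet, Lemma A.3 and induction on the rounds show that the true and simulated runs coincide. Lemma A.4 then shows that the error exceeds $\varepsilon$. So for some fixed family $(v_{i,j})$, the algorithm succeeds with probability at most $1/4$.

An $\varepsilon$-accurate algorithm must therefore violate (8). Since $k\ge T/(2\sqrt m)$,

$$n>\frac{T}{8\sqrt m}\qquad\text{and}\qquad n>\frac{T\sqrt m}{8N}.$$

For $J=2$ we have $m\le2$, so $n>T/12$. For the largest even $J\le\tau$ we have $m\ge\tau^s/8$, so $n>T\tau^{s/2}/(23N)$. Averaging these two bounds proves the first assertion.

**Deterministic algorithms.** The bound of order $G/\varepsilon$ on $n$ has just been proved, so it remains to bound $nN$. Take $s=d_x$, $m=1$ and the largest even $J\le\tau$. Drop the chain index and put $k'=\lfloor k/4\rfloor\ge T/16$.

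Suppose that $nN\le k'|\Gamma|/2$. Process the queries one at a time, in $k'$ phases of at most $|\Gamma|/2$ queries each. We build the model as the run proceeds.

- During phase $j$, give simulated answers with $p=p'=j-1$.
- After phase $j$, assign link $j$ to exactly those sites that were not selected during the phase. Choose a unit vector $v_j$, orthogonal to its predecessors, such that $|\langle v_j,\theta\rangle|<\eta$ for every test point so far with $\|\theta\|\le3\rho$.
- After the output is produced, choose the remaining vectors by the same rule. Assign the remaining links to all sites.

There are at most $T^{d_x+1}+1$ test points. By (7), a union bound and (3), the required vectors exist when $C_0$ is large enough in terms of $d_x$.

Every link is assigned to at least half of the sites, so the model is admissible. A site selected in phase $j$ does not carry link $j$, so the condition in step 2 holds. All test points are quiet by construction, the output being quiet for $p=k'$. By Lemmas A.3 and A.4, the answers are correct for this model and the error exceeds $\varepsilon$.

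An $\varepsilon$-accurate deterministic algorithm therefore has $nN>k'|\Gamma|/2\ge T(\tau/2)^{d_x}/32$. ∎

## B Theoretical Analysis of the Algorithms

Throughout this appendix, $C$ denotes positive constants depending only on $L$, $G$ and $d_x$. We write $L_\lambda=L+1/\lambda$ and $\Delta(\theta)=K(\theta)-K(\bar\theta_\star)$.

### B.1 Preliminaries

We use three published results, in which the implicit constants are absolute.

**(F1)** (Ghadimi and Lan, 2012.) Let $F$ be $1$-strongly convex and $\ell$-smooth on a closed convex set, with minimiser $\theta^*$. Suppose that unbiased gradient estimates of variance at most $\sigma^2$ are available on this set. After $t$ steps from $\theta_0$, accelerated stochastic approximation has expected gap $O(\ell\|\theta_0-\theta^*\|^2/t^2+\sigma^2/t)$.

**(F2)** (Beck and Teboulle, 2009.) In the same setting with exact gradients, the accelerated projected gradient method has gap $O(\ell\|\theta_0-\theta^*\|^2/t^2)$. It therefore halves the gap in $O(\sqrt\ell)$ steps.

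**(F3)** (Allen-Zhu, 2018, Section 5.) Let $F=m^{-1}\sum_{i=1}^mF_i+\psi$. Assume that $F_i$ is convex and $\ell_i$-smooth, that the $\ell_i$ have mean $\ell$, and that $\psi$ is lower semi-continuous and $1$-strongly convex with a known proximal map. Katyusha with mini-batch size $B\le m$ halves the expected gap using $O(m+(B+\sqrt m)\sqrt\ell)$ component gradients. These are evaluated in parallel batches of size at least $B$.

By (1),

$$0\le K-K_\lambda\le\lambda G^2/2.\tag{9}$$

For $\lambda\ge0$, put $W_\theta(x)=U^\lambda(\theta,x)-U^\lambda(\theta,0)$ and $H=L\|\theta\|+G$. Assumptions A1 and A2 give

$$\tfrac14\|x\|^2-H^2\le\tfrac12\|x\|^2-H\|x\|\le W_\theta(x)\le\tfrac L2\|x\|^2+H\|x\|.\tag{10}$$

At $\theta=0$, this bounds the first moment of $\pi_0^0$ by $C$. Jensen's inequality then gives a constant $R=R(L,G,d_x)$ such that

$$K(\theta)-K(0)\le\mathbb E_{\pi^0_0}[U(\theta,X)-U(0,X)]\le R\|\theta\|+\tfrac L2\|\theta\|^2.$$

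All subgradients of $K$ at the origin thus have norm at most $R$. Strong convexity gives $\|\bar\theta_\star\|\le R$ and $\Delta(0)\le R^2/2$.

Let $\mathcal B$ be the closed ball of radius $R$ about the origin. By (10), uniformly over $\theta\in\mathcal B$ and $\lambda\ge0$,

$$e^{-W_\theta(x)}\le Ce^{-\|x\|^2/4},\qquad\int e^{-W_\theta(x)}\,\mathrm dx\ge1/C.\tag{11}$$

**Proposition B.1 (One stage).** *Take any of the three methods, with its exponent $\beta$ from Theorem 4.2. There is $\alpha=\alpha(L,G,d_x)\in(0,1)$ such that, for all $\theta_0\in\mathcal B$ and $0<\lambda\le1$, a stage returns $\theta_1\in\mathcal B$ with*

$$\mathbb E\Delta(\theta_1)\le(1-\alpha)\Delta(\theta_0)+C\lambda,\tag{12}$$

*using an expected number of rounds at most $C(\lambda^{-1/2}+\lambda^{-\beta/2}/N)$.*

*Proof of Theorem 4.2 from Proposition B.1.* Start at the origin and use $\lambda_t=(1-\alpha/2)^t$ in stage $t=0,1,\dots$. Induction gives $\mathbb E\Delta(\theta_t)\le C'\lambda_t$ with $C'=\max\{R^2/2,2C/\alpha\}$. Stop at the first $t$ with $2C'\lambda_t\le\varepsilon^2$. Strong convexity gives the error bound, and the stage costs sum geometrically to $C(\varepsilon^{-1}+\varepsilon^{-\beta}/N)$. ∎

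It remains to prove Proposition B.1.

### B.2 Accelerated Sampling Method

Differentiation under the integral gives $\nabla K_\lambda(\theta)=\mathbb E_{\pi_\theta^\lambda}\nabla_\theta U^\lambda(\theta,X)$. By Jensen's inequality,

$$K_\lambda(\theta')-K_\lambda(\theta)\le\mathbb E_{\pi^\lambda_\theta}[U^\lambda(\theta',X)-U^\lambda(\theta,X)]\le\langle\nabla K_\lambda(\theta),\theta'-\theta\rangle+\tfrac{L_\lambda}2\|\theta'-\theta\|^2 .$$

The convex function $K_\lambda$ is therefore $L_\lambda$-smooth. Since $\|\nabla U^\lambda(v)\|\le L\|v\|+G$, (11) shows that an average over $B$ independent particles has variance at most $C/B$ on $\mathcal B$.

To draw a particle, propose $x\sim\mathcal N(0,2I)$ and accept it with probability $\exp(\|x\|^2/4-H^2-W_\theta(x))$. By (10) this is at most one, and an accepted proposal has law $\pi_\theta^\lambda$. By (11) the acceptance rate is at least $1/C$. Each proposal costs one query, and one further query is made at $(\theta,0)$. Collecting the first $B$ accepted proposals thus takes at most $2+CB/N$ rounds in expectation.

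Apply (F1) on $\mathcal B$ with $B=\lceil\lambda^{-1/2}\rceil$ and $t=\lceil C\lambda^{-1/2}\rceil$. By strong convexity, for $C$ large enough, the expected gap of $K_\lambda$ is at most half its initial value plus $C\lambda$. With (9), this gives (12) for $\alpha=1/2$. The expected number of rounds is at most $C(\lambda^{-1/2}+\lambda^{-1}/N)$. ∎

### B.3 Quadrature EM

For an integer $J\ge2$, let $\mathcal T$ be the trapezoidal rule with nodes $j/(J-|j|)$ for $|j|<J$. We use its $d_x$-fold product, which has $m=(2J-1)^{d_x}$ nodes $x_i$ and positive weights $\omega_i$. Let $\hat Q$ be given by (2), and put $Q(\theta)=\mathbb E_{\pi^\lambda_{\theta_0}}U^\lambda(\theta,X)$.

**Lemma B.2.** *For $J\ge C$, we have $\sup_{\mathcal B}|\hat Q-Q|\le CJ^{-2}$, uniformly in $\lambda>0$ and $\theta_0\in\mathcal B$.*

*Proof.* The grid interval containing a point $t$ has length at most $2(1+|t|)^2/J$, and the extreme nodes are $\pm(J-1)$. On an interval of length $l$, the trapezoidal error is at most $(l^2/8)\int|\phi''|$. For any $\phi$ with locally Lipschitz derivative, it follows that

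$$\Big|\mathcal T\phi-\int\phi\Big|\le\frac1{2J^2}\int(1+|t|)^4|\phi''(t)|\,\mathrm dt+\int_{|t|>J-1}|\phi(t)|\,\mathrm dt.\tag{13}$$

In particular, $\mathcal T(e^{-t^2/8})\le C$.

Let $W=W_{\theta_0}$ and $\phi=Fe^{-W}$, where either $F=1$ or $F=U^\lambda(\theta,\cdot)-U^\lambda(0,0)$ with $\theta\in\mathcal B$. Then $|F|\le C(1+\|x\|^2)$ and $\|\nabla F\|+\|\nabla W\|\le C(1+\|x\|)$.

Restrict these functions to a coordinate line, with the other coordinates fixed at $y$. Almost everywhere on the line,

$$\phi''=\big(F''-2F'W'+F(W')^2-FW''\big)e^{-W}.$$

The second derivatives may be as large as $1/\lambda$, but convexity makes them non-negative. Their integrals are therefore increments of first derivatives, so for every integer $j$,

$$\int_j^{j+1}\big(|F''|+|W''|\big)\le C(1+|j|+\|y\|).$$

Summing over $j$ and using (11), we bound the right side of (13) by $CJ^{-2}e^{-\|y\|^2/8}$.

Now replace the integrals by $\mathcal T$ one coordinate at a time. Both $\int e^{-t^2/8}\mathrm dt$ and $\mathcal T(e^{-t^2/8})$ are bounded, so the product rule integrates $\phi$ with error at most $CJ^{-2}$.

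Finally, $Q(\theta)-U^\lambda(0,0)$ is the ratio of the two integrals just considered, and $\hat Q(\theta)-U^\lambda(0,0)$ is the ratio of their quadratures. By (11), the numerator is bounded by $C$ and the denominator is at least $1/C$. The claim follows for $J\ge C$. ∎

**Lemma B.3.** *There is $A=A(L,G,d_x)\ge1$ such that, for $\theta,\theta_0\in\mathcal B$,*

$$0\le[Q(\theta)-Q(\theta_0)]-[K_\lambda(\theta)-K_\lambda(\theta_0)]\le A\|\theta-\theta_0\|^2 .$$

*Proof.* Let $X\sim\pi_{\theta_0}^\lambda$ and $D=U^\lambda(\theta,X)-U^\lambda(\theta_0,X)$. The middle expression equals $\mathbb ED+\log\mathbb Ee^{-D}$, which is non-negative by Jensen's inequality. Since $\log t\le t-1$, it is at most

$$\mathbb E[e^{-D}-1+D]\le\tfrac12\mathbb E\big[D^2e^{|D|}\big].$$

Conclude using $|D|\le C(1+\|X\|)\|\theta-\theta_0\|$, the bound $\|\theta-\theta_0\|\le2R$ and (11). ∎

**Contraction.** The next step is the usual argument for surrogate minimisation (see Mairal, 2013). Take $J=\lceil C\lambda^{-1/2}\rceil$, and suppose that the M-step returns $\theta_1\in\mathcal B$ with

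$$\mathbb E\hat Q(\theta_1)\le\tfrac12\Big(\hat Q(\theta_0)+\min_{\mathcal B}\hat Q\Big).\tag{14}$$

Lemmas B.2 and B.3, with (9), give for every $\theta\in\mathcal B$

$$\begin{aligned}\mathbb E\Delta(\theta_1)-\Delta(\theta_0)&\le\tfrac12\big(\hat Q(\theta)-\hat Q(\theta_0)\big)+C\lambda\\&\le\tfrac12\big(\Delta(\theta)-\Delta(\theta_0)+A\|\theta-\theta_0\|^2\big)+C\lambda .\end{aligned}$$

Choose $\theta=\theta_0+t(\bar\theta_\star-\theta_0)$ with $t=1/(4A)$. Convexity gives $\Delta(\theta)\le(1-t)\Delta(\theta_0)$, and strong convexity gives $\|\theta-\theta_0\|^2\le2t^2\Delta(\theta_0)$. This proves (12) with $\alpha=1/(16A)$.

**Cost of the deterministic version.** The E-step is a single batch of $m\le C\lambda^{-d_x/2}$ queries. The function $\hat Q$ is $1$-strongly convex and $L_\lambda$-smooth. By (F2), we obtain (14) with $C\lambda^{-1/2}$ further batches of $m$ queries. The number of rounds is at most

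$$C\lambda^{-1/2}\lceil m/N\rceil\le C\big(\lambda^{-1/2}+\lambda^{-(1+d_x)/2}/N\big).$$

**Cost of the randomised version.** Here $d_x=1$, so $m\asymp\lambda^{-1/2}$. Apply (F3) with $B=\lceil\sqrt m\rceil$ and

$$F_i=mw_i\big(U^\lambda(\cdot,x_i)-\tfrac12\|\cdot\|^2\big),$$

taking $\psi=\frac12\|\cdot\|^2$ on $\mathcal B$ and $\psi=+\infty$ outside. The $F_i$ are convex, with smoothness constants $mw_iL_\lambda$ whose mean is $L_\lambda$. Each component gradient costs one proximal query.

We thus obtain (14) with at most $C\lambda^{-3/4}$ queries, arranged in at most $C\lambda^{-3/4}/B\le C\lambda^{-1/2}$ batches. Splitting each batch into rounds of $N$ queries, and including the E-step, gives at most $C(\lambda^{-1/2}+\lambda^{-3/4}/N)$ rounds. This completes the proof of Proposition B.1. ∎
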